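# The cost of a large penalty parameter in the semismooth Newton method for sparse group Lasso problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semismooth Newton augmented Lagrangian method for the sparse group Lasso has a linear rate that improves without limit as the penalty parameter $\sigma$ grows. We determine what a large $\sigma$ costs in Newton steps. Near a regular solution whose support is already identified, a subproblem is solved in one step if each nonzero group has a single nonzero entry, as in the Lasso. Otherwise, reducing an optimality gap $\Delta$ by a fixed factor takes $\Theta(1+(\sigma\Delta)^{1/3})$ steps in the worst case. The cube root also appears for orthonormal designs started at the origin. Globally, the exponent is $1/2$. For a Wolfe line search and generic group weights, we prove a bound of $O(\sqrt\sigma\log(1/\varepsilon))$ steps, where the standard analysis gives $O(\sigma^2\log(1/\varepsilon))$. We show that this exponent cannot be lowered, even for fixed data.

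## 1 Introduction

This paper concerns the number of Newton steps spent by the augmented Lagrangian method on the sparse group Lasso (SGLasso) problem

$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+p(x),\qquad p(x):=\lambda_1\|x\|_1+\sum_{l=1}^g\lambda_{2,l}\|x_{G_l}\|. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda_1\ge0$, $\lambda_{2,l}>0$, and the groups $G_1,\dots,G_g$ partition $\{1,\dots,n\}$. The model is due to Friedman, Hastie and Tibshirani [6]. It reduces to the group Lasso when $\lambda_1=0$ and to the Lasso when the groups are singletons.

Li, Sun and Toh [8] developed the semismooth Newton augmented Lagrangian (SSNAL) method for the Lasso, and Zhang, Zhang, Sun and Toh [11] extended it to (1). Given a multiplier $\tilde x$ and a penalty parameter $\sigma$, each outer iteration minimizes

$$\psi(y):=\frac12\|y+b\|^2+\frac\sigma2\big\|\mathrm{Prox}_p(\sigma^{-1}\tilde x-A^Ty)\big\|^2 \tag{2}$$

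by a semismooth Newton (SSN) method with a line search. By [11, Theorem 4.1], the outer rate is as fast as one wishes when $\sigma$ is large. By [11, Theorem 4.2], the inner method converges superlinearly for every $\sigma$. Neither theorem puts a price on increasing $\sigma$. We ask how the number of Newton steps on (2) grows with $\sigma$, and whether it matters that $p$ is not polyhedral.

Our answer has three parts.

First, a nonzero group can change its direction only slowly. This gives an explicit inequality for all data (Theorem 3.1). It implies that a start at the origin can require $\Omega(\sigma^{1/3})$ steps even when $A^TA=I$.

Second, near a regular solution the cost is decided by the two numbers that measure second order sparsity in [11]: the number $r$ of nonzero entries and the number $r_2$ of nonzero groups. Suppose that the starting point has the correct support and optimality gap $\Delta$. If $r=r_2$, one step suffices. If $r>r_2$, the worst-case cost of a fixed reduction of the gap is $\Theta(1+(\sigma\Delta)^{1/3})$ (Theorem 4.1).

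Third, far from the solution the iterates can remain attached to a curved dual constraint whose multiplier estimate is negative. This can cost $\Omega(\sqrt\sigma)$ steps, and $\Omega(\sigma^{g/(2g+1)})$ steps for a fixed problem with $g$ groups (Theorem 5.2). Under a generic condition, $O(\sqrt\sigma)$ steps always halve the gap (Theorem 5.1). This upper bound requires the Wolfe curvature condition in the line search. All other results hold also for the backtracking rule of [11].

The usual global argument for the inner method, given for example by Deng [4, Section 3.1], bounds the step length below by a multiple of $\sigma^{-1}$ and the squared Newton decrement below by a multiple of $\sigma^{-1}\|\nabla\psi\|^2$. It yields $O(\sigma^2\log(1/\varepsilon))$ steps. The work [4] also distinguishes finite termination for polyhedral regularizers from quadratic convergence for the SGLasso, but for an outer Newton method with bounded $\sigma$. Alphonse et al. [1] obtained global rates for a regularized SSN method in terms of a smoothness constant, which for (2) is of order $\sigma$.

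Slow progress along narrow curved valleys is a familiar phenomenon. For a Levenberg–Marquardt method on a Rosenbrock-type example, Brooks [3] measured a growth exponent that corresponds to $\sigma^{0.33}$. We know of no earlier matching bounds in $\sigma$ for the SSN method on (2). Our global proof borrows the talweg curve from the theory of gradient flows [7, 2].

Section 2 describes the method and collects basic estimates. Sections 3, 4 and 5 prove the three parts in turn, and section 6 concludes.

**Notation.** A subscript $l$ refers to the group $G_l$ and a subscript $i$ to a coordinate. Thus $A_l$ consists of the columns indexed by $G_l$. We write $\varphi:=\lambda_1\|\cdot\|_1$, so that $\mathrm{Prox}_\varphi$ is soft thresholding. The minimizer of $\psi$ is $y^*$, and $\Delta(y):=\psi(y)-\psi(y^*)$. Quantities evaluated at $y^*$, at the iterate $y^j$, or at the next iterate $y^+$ carry the corresponding mark. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data, including the dimensions, but never on $\sigma\ge1$ or on the iteration.

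## 2 Preliminaries

For $y\in\mathbb R^m$, put $u:=\sigma^{-1}\tilde x-A^Ty$, $v:=\mathrm{Prox}_\varphi(u)$, $x=x(y):=\sigma\mathrm{Prox}_p(u)$, and

$$h_l:=\|v_l\|-\lambda_{2,l},\qquad \mu_l:=\sigma\max\{h_l,0\},\qquad t_l:=\frac{\mu_l}{\lambda_{2,l}+\mu_l/\sigma}. \tag{3}$$

When $v_l\neq0$, let $\omega_l:=v_l/\|v_l\|$. Group $l$ is *active* if $h_l>0$, and $S=S(y)$ is the set of active groups. The function $h_l$ is convex in $y$, with gradient $-A_l\omega_l$ where $v_l\ne0$. The prox-decomposition [11, Proposition 2.1] gives $x_l=t_lv_l$ and $\|x_l\|=\mu_l$. Hence

$$\psi(y)=\frac12\|y+b\|^2+\frac1{2\sigma}\sum_l\mu_l^2,\qquad \nabla\psi(y)=y+b-Ax.$$

In particular $y^*=Ax^*-b$, and $x^*$ minimizes the objective of (1) plus $\|x-\tilde x\|^2/(2\sigma)$.

We use the Newton matrix $V=I+\sigma AMA^T$ chosen in [11, Section 4.3]. Let $\Theta_l$ be the coordinate projector onto the support of $v_l$. Then $M$ is block diagonal, with $M_l=0$ for $l\notin S$ and

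$$\sigma M_l=\sigma\omega_l\omega_l^T+t_l(\Theta_l-\omega_l\omega_l^T),\qquad l\in S. \tag{4}$$

Let $d:=-V^{-1}\nabla\psi(y)$, $e:=-A^Td$ and $e_l^\perp:=(\Theta_l-\omega_l\omega_l^T)e_l$. The Newton decrement $\nu=\nu(y)\ge0$ is given by

$$\nu^2:=-\langle\nabla\psi(y),d\rangle=\|d\|^2+\sum_{l\in S}\big(\sigma\langle\omega_l,e_l\rangle^2+t_l\|e_l^\perp\|^2\big). \tag{5}$$

For $l\in S$, put $\hat\mu_l:=\mu_l+\sigma\langle\omega_l,e_l\rangle$ and $\hat x_l:=\hat\mu_l\omega_l+t_le_l^\perp$. For $l\notin S$, put $\hat\mu_l:=0$ and $\hat x_l:=0$. Then $\|\hat\mu-\mu\|\le\sqrt\sigma\,\nu$, and the Newton equation becomes

$$y+b+d=A\hat x. \tag{6}$$

Fix $0<c_1<1/2$, $c_1<c_2<1$ and $0<\beta<1$. The Armijo and curvature conditions are

$$\psi(y+\alpha d)\le\psi(y)-c_1\alpha\nu^2, \tag{7}$$

$$\langle\nabla\psi(y+\alpha d),d\rangle\ge-c_2\nu^2. \tag{8}$$

---
**Algorithm 1:** The SSN method for (2)

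Choose $y^0$. For $j=0,1,\dots$, as long as $y^j\neq y^*$:

**Step 1.** Compute the Newton direction $d^j$ at $y^j$.

**Step 2.** If $\alpha=1$ satisfies (7), take $\alpha_j=1$. Otherwise use one of the following rules.

(BT) Take the largest $\alpha_j\in\{\beta,\beta^2,\dots\}$ that satisfies (7).

(W) Take any $\alpha_j\in(0,1)$ that satisfies (7) and (8).

**Step 3.** Set $y^{j+1}=y^j+\alpha_jd^j$.

---

With rule (BT), this is [11, Algorithm 2] with exact linear solves. Rule (W) is the Wolfe rule [10, Section 3.1]. The two rules share the following property:

(P) If $\alpha<1$, then (8) holds at some $\alpha'\in[\alpha,\min\{1,\alpha/\beta\}]$.

For (BT), take $\alpha'=\alpha/\beta$. This value violates (7), so it satisfies (8) by convexity.

**Lemma 2.1.** *For every $y$ and every step $y^+=y+\alpha d$ of Algorithm 1,*

$$\|y-y^*\|^2+\sigma^{-1}\|x-x^*\|^2\le2\Delta(y), \tag{9}$$

$$\|x^+-x\|^2\le2\sigma\alpha\nu^2, \tag{10}$$

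$$\Big\|y+b-\sum_{l\in S}\hat\mu_lA_l\omega_l\Big\|\le C\sqrt{1+\|x\|}\;\nu. \tag{11}$$

*Moreover, if $l\in S$, $s\in[0,1]$ and $v(s):=v(y+sd)$, then*

$$\sigma h_l(y+sd)\ge(1-s)\mu_l+s\hat\mu_l+\sigma\zeta_l(s),\qquad \zeta_l(s):=\|v_l(s)\|-\langle\omega_l,v_l(s)\rangle\ge0. \tag{12}$$

*Proof.* The function $\frac12\|\mathrm{Prox}_p(\cdot)\|^2=\frac12\mathrm{dist}^2(\cdot,\partial p(0))$ is convex, and its gradient $\mathrm{Prox}_p$ is nonexpansive. By [9, Theorem 2.1.5],

$$\psi(y')-\psi(y)-\langle\nabla\psi(y),y'-y\rangle\ge\frac12\|y'-y\|^2+\frac1{2\sigma}\|x(y')-x(y)\|^2.$$

Applying this to the pairs $(y^*,y)$ and $(y,y^+)$ gives (9) and (10).

By (6), the vector in (11) equals $-d+\sum_{l\in S}t_lA_le_l^\perp$. Thus (11) follows from (5) and $t_l\le\mu_l/\lambda_{2,l}$.

Finally, $u_l-v_l$ is the projection of $u_l$ onto a cube, and $\omega_l$ is an outer normal at that point. Hence $\langle\omega_l,se_l\rangle\le\langle\omega_l,v_l(s)-v_l\rangle$, which rearranges to (12). □

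## 3 The cost of turning an active group

A Newton step is straight, whereas the surface $h_l=0$ is curved. Turning $\omega_l$ through a small angle therefore raises $h_l$ above its linear prediction by a multiple of the squared angle. The next theorem turns this into a lower bound on the number of steps.

**Theorem 3.1.** *Under either rule, suppose that group $l$ is active at $y^j,\dots,y^{j+N}$. Then*

$$N^3\big(\psi(y^j)-\psi(y^{j+N})\big)\ge\frac{c_1}{24}\,\sigma\lambda_{2,l}^2\,\|\omega_l^{j+N}-\omega_l^j\|^4.$$

*Proof.* For one step, (12), (10) and (5) give

$$\sigma\zeta_l(\alpha)\le|\mu_l^+-\mu_l|+\alpha|\hat\mu_l-\mu_l|\le(1+\sqrt2)\sqrt{\sigma\alpha}\,\nu. \tag{13}$$

Since $\zeta_l(\alpha)=\frac12\|v_l^+\|\,\|\omega_l^+-\omega_l\|^2$ and $\|v_l^+\|\ge\lambda_{2,l}$, we obtain

$$\sigma\lambda_{2,l}^2\|\omega_l^+-\omega_l\|^4\le24\,\alpha\nu^2\le\frac{24}{c_1}\big(\psi(y)-\psi(y^+)\big).$$

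Sum over the $N$ steps and use $(\sum_k a_k)^4\le N^3\sum_k a_k^4$. □

**Remark 3.1.** The only property of $d$ used here is $\sigma\langle\omega_l,e_l\rangle^2\le-\langle\nabla\psi(y),d\rangle$. The theorem therefore also covers truncated conjugate gradient solves started at zero, and any positive semidefinite regularization of $V$.

The obstruction is present even when one proximal evaluation solves (1).

**Corollary 3.1.** *Let $A^TA=I$, $\lambda_1>0$, $\tilde x=0$ and $y^0=0$. Suppose that some group of the solution $\bar x$ of (1) contains two nonzero entries with different absolute values. Then there is $c>0$ such that, under either rule and for all large $\sigma$,*

$$\|\nabla\psi(y^j)\|\ge\|y^j-y^*\|\ge c\qquad\text{for all }j\le c\,\sigma^{1/3}.$$

*Proof.* Let $l$ be that group and $\tilde b:=A^Tb$. We have $x^*=\frac{\sigma}{1+\sigma}\bar x$, so $\omega_l^*$ is the direction of $\mathrm{Prox}_\varphi(\tilde b)_l$ and does not depend on $\sigma$.

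Let $s_0\in(0,1)$ be the unique number with $\|\mathrm{Prox}_\varphi(s_0\tilde b)_l\|=\lambda_{2,l}$, and let $\omega^\circ$ be the direction of this vector. It is the direction obtained by thresholding $\tilde b_l$ at the higher level $\lambda_1/s_0$. Raising the level strictly decreases the ratio of a smaller nonzero magnitude to the largest one. Hence $\omega^\circ\ne\omega_l^*$.

Multiplying (6) by $A^T$ gives $\tilde b-u-e=\hat x$. If group $l$ is inactive, then $e_l=\tilde b_l-u_l$. If it is active, take the inner product with $\omega_l$ and use $\langle\omega_l,u_l\rangle=\|v_l\|+\lambda_1\|\omega_l\|_1$ to get

$$(1+\sigma^{-1})\hat\mu_l=\chi(\omega_l),\qquad \chi(\omega):=\langle\omega,\tilde b_l\rangle-\lambda_1\|\omega\|_1-\lambda_{2,l}.$$

Here $\chi(\omega^\circ)=(1-s_0)\langle\omega^\circ,\tilde b_l\rangle>0$. Choose $0<\vartheta\le\|\omega^\circ-\omega_l^*\|/3$ such that $\chi>0$ within distance $2\vartheta$ of $\omega^\circ$.

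Until group $l$ first becomes active, $u_l^j$ lies on the segment $\{s\tilde b_l:0\le s\le s_0\}$. The image of this segment under soft thresholding is compact and misses the closed ray $\{s\omega_l^*:s\ge\lambda_{2,l}\}$, which contains $v_l^*$. So $\|y^j-y^*\|\ge c$ during this phase.

At the first active iterate, $u_l=s\tilde b_l$ with $s>s_0$, and $h_l\le\|b\|/\sqrt\sigma$ by descent. Thus $\|\omega_l-\omega^\circ\|\le\vartheta$ for large $\sigma$. By (12), the group stays active up to and including the first iterate with $\|\omega_l-\omega^\circ\|>2\vartheta$. The total decrease of $\psi$ is at most $\|b\|^2/2$, so Theorem 3.1 shows that this takes at least $c\sigma^{1/3}$ steps. Before then, $\|y^j-y^*\|\ge\|v_l^j-v_l^*\|\ge\lambda_{2,l}\vartheta$. The gradient bound follows from strong convexity. □

## 4 The number of Newton steps near a solution

We now show that $1/3$ is the exact exponent once the support has been identified. Let $\bar x\ne0$ solve (1), and put $\bar y:=A\bar x-b$ and $\bar u:=-A^T\bar y$. Let $\Xi:=\mathrm{supp}(\bar x)$, $J:=\{l:\bar x_l\ne0\}$, $r:=|\Xi|$ and $r_2:=|J|$.

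**Assumption 4.1.** *The matrix $A_\Xi$ has full column rank. Moreover, $\|\mathrm{Prox}_\varphi(\bar u)_l\|<\lambda_{2,l}$ for $l\notin J$, and $|\bar u_i|<\lambda_1$ for $i\in G_l\setminus\Xi$ with $l\in J$.*

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, and let $R>0$. There are positive constants $\bar\sigma,\bar\Delta,c,C$ such that the following statements hold under either rule, whenever $\sigma\ge\bar\sigma$ and $\|\tilde x\|\le R$. Call $y^0$ identified if $\mathrm{supp}\,x(y^0)=\Xi$ and $\Delta_0:=\Delta(y^0)\le\bar\Delta$.*

(a) *If $y^0$ is identified, then so is every iterate. For $\varepsilon\in(0,1)$, the gap is at most $\varepsilon\Delta_0$ after $C\big((\sigma\Delta_0)^{1/3}+\log(2/\varepsilon)\big)$ steps.*

(b) *If $r=r_2$ and $y^0$ is identified, then $y^*$ is reached in at most one step.*

(c) *If $r>r_2$, then every $\Delta_0\in(0,\bar\Delta]$ is the gap of an identified $y^0$ such that $\Delta(y^j)\ge c\Delta_0$ for all $j\le c(\sigma\Delta_0)^{1/3}$.*

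*Proof.* Under Assumption 4.1, $\bar x$ is the only solution of (1). Therefore $(x^*,y^*)\to(\bar x,\bar y)$ as $\sigma\to\infty$, uniformly for $\|\tilde x\|\le R$.

Choose a ball $U$ about $\bar y$ and $\bar\sigma$ large so that, on $U$, the groups outside $J$ are inactive, while for $l\in J$ the vector $v_l$ has the sign pattern of $\bar x_l$ and norm between $\lambda_{2,l}/2$ and $2\lambda_{2,l}$. On $U$, the numbers $t_l$ and $\mu_l$ are comparable. We increase $\bar\sigma$ and decrease $\bar\Delta$ as needed.

*Step 1: the support is preserved.* Let $y$ be identified, and write $\Delta=\Delta(y)$. Since $\nabla\psi(y^*)=0$,

$$\nu^2=-\langle y-y^*,d\rangle-\sum_{l\in J}\big\langle(\mu_l-\mu_l^*)\omega_l+\mu_l^*(\omega_l-\omega_l^*),\,e_l\big\rangle.$$

By (5) and (9), this gives $\nu\le C\sqrt\Delta$. So the segment $[y,y+d]$ lies in $U$.

By (6), $A(\hat x-x^*)=y+d-y^*$, and $\hat x-x^*$ is supported in $\Xi$. Hence $\|\hat x-x^*\|\le C\sqrt\Delta$. It follows that $\hat\mu_l=\langle\omega_l,\hat x_l\rangle$ lies between $\|\bar x_l\|/2$ and $2\|\bar x_l\|$. By (12), all groups in $J$ are active along the segment.

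Since $v_l(s)=v_l+s\Theta_le_l$ on the segment, we have for $l\in J$ and $s\in[0,1]$

$$\mu_l(y+sd)=(1-s)\mu_l+s\hat\mu_l+\sigma\zeta_l(s),\quad \zeta_l(0)=\zeta_l'(0)=0,\quad \zeta_l''(s)=\frac{\|v_l\|^2\|e_l^\perp\|^2}{\|v_l(s)\|^3}. \tag{14}$$

If $r=r_2$, then every $e_l^\perp$ vanishes and $\nabla\psi(y+sd)=(1-s)\nabla\psi(y)$. The full step satisfies (7) because $c_1<1/2$. This proves (b).

*Step 2: a lower bound on the decrement.* Since $\hat\mu\ge0$, the function

$$\mathcal L(y'):=\frac12\|y'+b\|^2+\sum_{l\in J}\Big(\hat\mu_lh_l(y')-\frac{\hat\mu_l^2}{2\sigma}\Big)$$

is a minorant of $\psi$, and it is strongly convex with modulus one. Also $\psi(y)-\mathcal L(y)=\|\hat\mu-\mu\|^2/(2\sigma)\le\nu^2/2$. Thus $\Delta\le\frac12\nu^2+\frac12\|\nabla\mathcal L(y)\|^2$. Using (11) and $\|x\|\le C+\sqrt\sigma\nu$, we get $\Delta\le C(1+\sqrt\sigma\nu)\nu^2$. That is,

$$\nu^2\ge c\min\{\Delta,\ \sigma^{-1/3}\Delta^{2/3}\}. \tag{15}$$

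*Step 3: the effect of a short step.* Put $E:=\max_{l\in J}\|e_l^\perp\|$ and $\tau_l:=1+t_l$. At each step, choose a group attaining this maximum and call it *leading*. Differentiating twice and using (14) and (5), we obtain

$$\frac{d^2}{ds^2}\psi(y+sd)\le C(\nu^2+\sigma s^2E^4).$$

Call a step *short* if $\alpha\le\alpha_0$. The number $\alpha_0\le1/2$ will be chosen small, and the constants below do not depend on it. For a short step, (P) gives $(1-c_2)\nu^2\le C(\alpha\nu^2+\sigma\alpha^3E^4)$, and hence

$$\nu^2\le C\sigma\alpha^3E^4. \tag{16}$$

In particular, $\|e_\Xi\|\le C(E+\nu/\sqrt\sigma)\le CE$.

Let $l$ be the leading group. By (5), $\tau_lE^2\le C\nu^2$, and by (14), $\tau_l^+\ge c\sigma\alpha^2E^2$. Together with (16), these give

$$\tau_l\le C\sigma\alpha^3E^2,\qquad \tau_l^+\ge c/\alpha,\qquad(\tau_l^+)^3\ge c\,\sigma(\tau_lE)^2. \tag{17}$$

*Step 4: short steps cannot persist.* We claim that, for any $r_2+1$ consecutive steps,

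$$\sum_j\alpha_j\nu_j^2\ge\alpha_0\min_j\nu_j^2. \tag{18}$$

Suppose not. Then all these steps are short, and two of them, $j<k$, have the same leading group $l$. By (13), (14), the failure of (18), and (16), each step $j'$ of the run satisfies

$$\sigma(\alpha_{j'}E_{j'})^4\le C\alpha_{j'}\nu_{j'}^2\le C\nu_j^2\le C\sigma E_j^4.$$

Consequently $\|u_\Xi^k-u_\Xi^j\|\le CE_j$.

Let $H:=(A_\Xi^TA_\Xi)^{-1}$. By (6), $\hat x_\Xi=HA_\Xi^T(y+b)-He_\Xi$. Take block $l$ and project it orthogonally to $\omega_l$. The left side becomes $t_le_l^\perp$. The first term on the right becomes a Lipschitz function $\pi(u_\Xi)$. Thus $\big|t_lE-\|\pi(u_\Xi)\|\big|\le CE$ at both steps $j$ and $k$, and therefore

$$\tau_l^kE_k\le C\tau_l^jE_j+CE_k.$$

By (14), a short step at most halves $\mu_l$. So $\tau_l^k\ge c\tau_l^{j+1}\ge c/\alpha_0$. For small $\alpha_0$ the term $CE_k$ can be absorbed, giving $\tau_l^kE_k\le C\tau_l^jE_j$. Now (17) yields

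$$(\tau_l^k)^3\le C\alpha_0^3\sigma(\tau_l^kE_k)^2\le C\alpha_0^3\sigma(\tau_l^jE_j)^2\le C\alpha_0^3(\tau_l^{j+1})^3\le C\alpha_0^3(\tau_l^k)^3.$$

This is false for small $\alpha_0$, which proves (18).

By (7), (15) and (18), a gap $\Delta$ is halved within $C(1+(\sigma\Delta)^{1/3})$ steps. Summing over successive halvings proves (a).

*Step 5: the lower bound.* If $r>r_2$, choose $l$ with $|G_l\cap\Xi|\ge2$. Let $w$ be a small vector supported in $G_l\cap\Xi$ with $\|v_l^*+w_l\|=\|v_l^*\|$, and set $y^0:=y^*-A_\Xi Hw_\Xi$. Then $u_\Xi^0=u_\Xi^*+w_\Xi$ and $\mu^0=\mu^*$, so

$$\Delta_0=\frac12\langle w_\Xi,Hw_\Xi\rangle-\langle x^*,w\rangle=\frac12\langle w_\Xi,Hw_\Xi\rangle+\frac12t_l^*\|w\|^2.$$

Hence $\Delta_0$ is comparable to $\|\omega_l^0-\omega_l^*\|^2$. By continuity, it takes every value in $(0,\bar\Delta]$ when $\bar\Delta$ is small.

If $\Delta(y^j)<c\Delta_0$ with $c$ small, then (9) gives $\|\omega_l^j-\omega_l^0\|\ge\frac12\|\omega_l^0-\omega_l^*\|$. By Theorem 3.1, $j^3$ is then at least a constant multiple of $\sigma\Delta_0$. This proves (c). □

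## 5 The number of Newton steps from an arbitrary starting point

Away from the solution, groups and coordinates may enter and leave the support repeatedly. We replace Assumption 4.1 by linear independence of the active dual constraints.

**Assumption 5.1.** *Whenever $v=\mathrm{Prox}_\varphi(-A^Ty)$ satisfies $\|v_l\|\le\lambda_{2,l}$ for all $l$, the vectors $A_lv_l$ with $\|v_l\|=\lambda_{2,l}$ are linearly independent.*

This condition does not involve $b$. For every $A$ and $\lambda_1$, it holds for almost all weights $(\lambda_{2,1},\dots,\lambda_{2,g})$. Indeed, for each set of groups, the map $y\mapsto(\|v_l\|^2)_l$ agrees to first order at every point with one of finitely many polynomial maps. By Sard's theorem, its critical values have measure zero.

### 5.1 An upper bound of order $\sqrt\sigma$

Throughout this subsection, Assumption 5.1 holds, rule (W) is used, and $\|b\|,\|\tilde x\|,\|y^0\|\le R$. Constants depend only on $A$, $p$, $R$, $c_1$ and $c_2$. Define

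$$z:=1+\sqrt\sigma\,\nu,\qquad \Gamma(\nu):=\frac{\nu^2}{\sqrt{1+\sqrt\sigma\,\nu}}.$$

The function $\Gamma$ is increasing, and $\Gamma(\nu)/\nu^2$ is decreasing.

**Lemma 5.1.** *The iterates and $y^*$ lie in a closed ball $\mathcal B$ about the origin of radius $C$. For all $y\in\mathcal B$,*

$$1+\|x\|\le Cz,\qquad z\Delta\le C\sigma\nu^2,\qquad\nu^2\le C\sigma\Delta. \tag{19}$$

*Proof.* Since $\psi(y^j)\le\psi(y^0)\le C\sigma$, the vectors $\mathrm{Prox}_p(u^j)$ are bounded. So are the vectors $A^Ty^j$, because $u-\mathrm{Prox}_p(u)\in\partial p(0)$. By (6), each step multiplies the component of $y+b$ in $\ker A^T$ by $1-\alpha$. Hence $\|y^j\|\le C$. Also $\psi(y^*)\le\psi(0)\le C$, which bounds $y^*$.

On $\mathcal B$ we have $\|x\|\le C\sigma$ and $\langle x,u\rangle\ge c\|x\|$. Therefore

$$\langle\nabla\psi(y),y\rangle=\langle y+b,y\rangle+\langle x,u\rangle-\sigma^{-1}\langle x,\tilde x\rangle\ge c\|x\|-C.$$

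Convexity, strong convexity and smoothness give

$$\Delta\le C\|\nabla\psi\|,\qquad 2\Delta\le\|\nabla\psi\|^2\le C\sigma\Delta.$$

Since $I\preceq V\preceq C\sigma I$, we have $\nu\le\|\nabla\psi\|\le C\sqrt\sigma\nu$, and (19) follows. □

On $\mathcal B$, the vector $v$ is bounded, and $t_l$ is comparable to $\mu_l$. The next lemma is the main estimate. Every very short step causes a change in the Newton matrix that subsequent very short steps cannot undo.

**Lemma 5.2.** *Let $W$ be a set of $n+2g+1$ consecutive steps, and let $\underline\nu:=\min_{j\in W}\nu_j$. Then these steps decrease $\psi$ by at least $c\,\Gamma(\underline\nu)$.*

*Proof.* Let $K$ be the maximum of $1+\|x\|$ over the endpoints of these steps. We first show that

$$\sqrt K\sum_{j\in W}\alpha_j\nu_j\le\epsilon\,\underline\nu \tag{20}$$

is impossible for a sufficiently small constant $\epsilon\le1/2$. Assume (20), so that also $\sqrt K\sum_{j\in W}\alpha_j\le\epsilon$. The constants below do not depend on $\epsilon$.

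*Step 1: the numbers $\mu_l$ decrease slowly.* We claim that, for $j,k\in W$,

$$\hat\mu_l^k\ge-C\sqrt K(1+\nu_k)\ \text{ for all }l,\qquad \hat\mu_l^k\ge-C\sqrt K(\nu_j+\nu_k)\ \text{ for }l\notin S(y^j). \tag{21}$$

By Assumption 5.1 and compactness, there is $0<\eta<\min_l\lambda_{2,l}/2$ with the following property. If $\sigma\ge1/\eta$, $y\in\mathcal B$ and $\max_lh_l(y)\le\eta$, then the vectors $A_l\omega_l$ with $h_l(y)\ge-\eta$ form a matrix of full column rank whose singular values are at least $\eta$.

If $K\ge\eta\sigma$, then (21) follows from $\hat\mu_l\ge-\sqrt\sigma\nu$.

If $K<\eta\sigma$, the property applies at every iterate of $W$, and (11) gives $\|\hat\mu^k\|\le C(1+\sqrt K\nu_k)$. This proves the first inequality in (21), and also the second when $\nu_j\ge1$.

It remains to consider $\nu_j<1$. Then $\|\hat\mu^j\|\le C\sqrt K$ and $\|y^k-y^j\|\le\epsilon\nu_j/\sqrt K$. In particular, $h_l(y^k)\ge-\eta$ for $l\in S(y^j)$. Subtracting the vectors in (11) at $y^j$ and $y^k$ gives

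$$\Big\|\sum_{l\in S(y^j)\cup S(y^k)}(\hat\mu_l^k-\hat\mu_l^j)A_l\omega_l^k\Big\|\le C\sqrt K(\nu_j+\nu_k)+C(1+\|\hat\mu^j\|)\|y^k-y^j\|\le C\sqrt K(\nu_j+\nu_k).$$

Hence $\|\hat\mu^k-\hat\mu^j\|\le C\sqrt K(\nu_j+\nu_k)$. As $\hat\mu_l^j=0$ for $l\notin S(y^j)$, this proves (21).

By (12), $\mu_l^+\ge(1-\alpha)\mu_l+\alpha\hat\mu_l$, and this is trivially true for inactive groups as well. With (20) and (21), we obtain for $j<k$ in $W$

$$\mu_l^k\ge\tfrac12\mu_l^{j+1}-C\epsilon(1+\nu_j)\ \text{ for all }l,\qquad \mu_l^k\ge\tfrac12\mu_l^{j+1}-C\epsilon\nu_j\ \text{ for }l\notin S(y^j). \tag{22}$$

*Step 2: classification of the steps.* Fix $j\in W$ and omit the index. Since $\alpha<1$, condition (8) holds. It says that $(1-c_2)\nu^2\le\alpha\|d\|^2+\langle x^+-x,e\rangle$, where

$$\langle x^+-x,e\rangle=\sum_{l\notin S}\langle x_l^+,e_l\rangle+\sum_{l\in S}(t_l^+-t_l)\langle v_l,e_l\rangle+\sum_{l\in S}t_l^+\langle v_l^+-v_l,e_l\rangle.$$

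By (3), $|t_l^+-t_l|\le|\mu_l^+-\mu_l|/\lambda_{2,l}$. So (5) and (10) bound the middle sum by $C\sqrt\alpha\,\nu^2$. For small $\epsilon$, it follows that either $\langle x_l^+,e_l\rangle\ge c\nu^2$ for some $l\notin S$, or

$$t_l^+|v_i^+-v_i|\,|e_i|\ge c\nu^2\qquad\text{for some }l\in S,\ i\in G_l. \tag{23}$$

We have $\|e\|\le C\nu$ and $|v_i^+-v_i|\le\min\{C,\alpha|e_i|\}$. Thus (23) implies $t_l^+\ge c(1+\nu)$, and then (22) gives

$$t_l^k\ge c\,t_l^{j+1}\qquad\text{for all }k\in W,\ k>j. \tag{24}$$

Case 1: $\langle x_l^+,e_l\rangle\ge c\nu^2$ with $l\notin S$. Then $\mu_l^{j+1}\ge c\nu_j$. By the second inequality in (22), group $l$ stays active for the rest of $W$. This case occurs at most $g$ times.

Case 2: (23) holds with $v_i=0$. Then $|v_i^{j+1}|\ge c\nu_j/t_l^{j+1}$. At a later step $k$ with $v_i^k\ne0$, (5) and $t_l^k\le\sigma$ give $t_l^k(e_i^k)^2\le\nu_k^2$. By (24), (20) and $t_l^{j+1}\le CK$, such steps change $v_i$ in total by at most

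$$\frac{C}{\sqrt{t_l^{j+1}}}\sum_{k\in W}\alpha_k\nu_k\le\frac{C\epsilon\nu_j}{\sqrt{Kt_l^{j+1}}}\le\frac{C\epsilon\nu_j}{t_l^{j+1}}.$$

So $v_i$ does not return to zero in $W$. This case occurs at most $n$ times.

Case 3: (23) holds with $v_i\ne0$. Then $(1+t_l)e_i^2\le C\nu^2\le Ct_l^+\alpha e_i^2$, so $t_l^+\ge c\sqrt K(1+t_l)/\epsilon$. By (24), two such steps for the same group would give $t_l\ge cK/\epsilon^2$. This contradicts $t_l\le CK$, so the case occurs at most $g$ times.

The three cases account for at most $n+2g$ steps. Hence (20) is impossible.

*Step 3: the decrease.* Let $\delta$ be the decrease of $\psi$ over $W$. By (7) and the failure of (20), $\delta\ge c\,\underline\nu^2/\sqrt K$. By (19) at an iterate with decrement $\underline\nu$, together with (10) and (7),

$$K\le C\big(1+\sqrt\sigma\,\underline\nu+\sqrt{\sigma\delta}\big).$$

If $\delta\le\underline\nu^2$, the two bounds give $\delta\ge c\,\Gamma(\underline\nu)$. Otherwise $\delta>\underline\nu^2\ge\Gamma(\underline\nu)$. □

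The squared decrement can be as small as $\Delta/\sigma$, so Lemma 5.2 alone is not enough. We must also show that few levels of $\psi$ contain points with a small decrement. As in [7, 2], we follow a curve that crosses each level near its worst point.

We use two facts from semialgebraic geometry [5, Chapters 3, 6 and 7]. A semialgebraic family of nonempty sets has a semialgebraic selection. For a semialgebraic family of functions on intervals, there is a number $N$ such that each member is $C^1$ and monotone on each of the open intervals left after removing at most $N$ points.

**Lemma 5.3.** *Let $D>0$ be the gap at a point of $\mathcal B$. For $s\in[D/2,D]$, define*

$$\nu_*(s):=\inf\{\nu(y):y\in\mathcal B,\ \Delta(y)=s\},\qquad\Phi(s):=1/\Gamma(\nu_*(s)).$$

*Then $\Phi$ is piecewise monotone with at most $C$ breakpoints, $\sup\Phi\le C\sigma^2\inf\Phi$, and*

$$\int_{D/2}^D\Phi(s)\,ds\le C\sqrt\sigma.$$

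*Proof.* The level sets are nonempty because $\mathcal B$ is convex and contains $y^*$. By (19), $cD/\sigma\le\nu_*^2\le C\sigma D$. This gives the bound on $\sup\Phi/\inf\Phi$.

All the quantities involved are semialgebraic jointly in their arguments and the parameters $(\sigma,b,\tilde x)$. This gives the bound on the number of breakpoints. It also gives a semialgebraic selection $\gamma(s)\in\mathcal B$ with $\Delta(\gamma(s))=s$ and $\nu(\gamma(s))\le2\nu_*(s)$.

The coordinates of $\gamma$ and the functions $\mu_l(\gamma(s))$ have at most $C$ monotone $C^1$ pieces, uniformly in the parameters. Their ranges are controlled by (9) and the radius of $\mathcal B$. Writing primes for derivatives in $s$, we get

$$\int_{D/2}^D\|\gamma'\|\,ds\le C\min\{1,\sqrt D\},\qquad\int_{D/2}^D\|\mu'\|\,ds\le C\sqrt{\sigma D}. \tag{25}$$

For an active group, $\mu_l'=-\sigma\langle A_l\omega_l,\gamma'\rangle$. Hence (4) and (19) give, for almost every $s$,

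$$1=\langle\nabla\psi(\gamma),\gamma'\rangle\le\nu\langle\gamma',V\gamma'\rangle^{1/2}\le C\nu\big(\sqrt z\,\|\gamma'\|+\sigma^{-1/2}\|\mu'\|\big),$$

where $\nu$, $z$ and $V$ are evaluated at $\gamma(s)$. Since $\Phi\le4\sqrt z/\nu^2$, another use of (19) gives

$$\Phi\le C\Big(\frac z\nu\|\gamma'\|+\frac{\sqrt z}{\sqrt\sigma\,\nu}\|\mu'\|\Big)\le C\Big(\sqrt\sigma\,(1+D^{-1/2})\|\gamma'\|+D^{-1/2}\|\mu'\|\Big).$$

Integrate and apply (25). □

**Theorem 5.1.** *Suppose that Assumption 5.1 holds and rule (W) is used. For every $R>0$ there is $C$ with the following property. For all $\sigma\ge1$, $\varepsilon\in(0,1)$ and $\|b\|,\|\tilde x\|,\|y^0\|\le R$, Algorithm 1 reaches $\Delta(y^j)\le\varepsilon\Delta(y^0)$ within $C\sqrt\sigma\log(2/\varepsilon)$ steps.*

*Proof.* It suffices to halve the gap $D$ of an arbitrary iterate within $C\sqrt\sigma$ steps. Divide the subsequent steps into blocks of length $n+2g+1$, and consider the blocks that end with gap at least $D/2$. Their ranges of gaps are nonoverlapping closed intervals $\mathcal I_k\subset[D/2,D]$. By Lemma 5.2,

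$$|\mathcal I_k|\,\sup_{\mathcal I_k}\Phi\ge c.$$

By Lemma 5.3, at most $C$ of these intervals contain a breakpoint of $\Phi$. On at most $C\log(2\sigma)$ of the others, $\Phi$ varies by a factor greater than two. Each remaining interval satisfies $\int_{\mathcal I_k}\Phi\ge c/2$, so there are at most $C\sqrt\sigma$ of them. □

### 5.2 Optimality of the exponent

Let $\kappa\in\mathbb R^g$ be a unit vector with distinct positive entries. In this subsection we write $y=(y_1,\dots,y_g,\theta)\in\mathbb R^{g+1}$ and use $g$ groups of size two, with

$$A_l^Ty=(y_l,\sqrt{\kappa_l}\,\theta),\qquad\lambda_1=0,\qquad\lambda_{2,l}=1,\qquad\tilde x=0. \tag{26}$$

Thus $h_l=(y_l^2+\kappa_l\theta^2)^{1/2}-1$, and $A=I_2$ when $g=1$. Assumption 5.1 holds, because at most one index with $h_l=0$ can have $y_l=0$.

All the functions $h_l$ vanish on the curve

$$Y(\theta):=\big(\sqrt{1-\kappa_1\theta^2},\dots,\sqrt{1-\kappa_g\theta^2},\ \theta\big).$$

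Put $f(\theta):=\frac12\|Y(\theta)+b\|^2$. When $|f'|$ is a large multiple of $\sigma^{-1/2}$, the term $\zeta_l$ in (12) keeps all groups active, whatever the signs of the numbers $\hat\mu_l$.

**Lemma 5.4.** *For every $R>0$ there are $L,c,C>0$ such that the following holds under either rule, for $\|b\|\le R$ and all large $\sigma$. Let $\mathcal I\subset(0,1/L]$ be an interval on which*

$$q(\theta):=\sigma f'(\theta)^2/L^3\in[1/4,1/2].$$

*Then there is $y^0$ such that $\theta^j\in\mathcal I$ and $\|y^j-Y(\theta^j)\|\le C/\sigma$ for all $j\le c\sqrt\sigma\,|\mathcal I|$.*

*Proof.* Fix a small $a\le1/300$, depending only on $c_2$ and $\beta$, and let $\epsilon:=a\min_l\kappa_l/4$. Write

$$\xi:=\sigma h(y)/L=\rho\kappa+\xi^\perp,\qquad\xi^\perp\perp\kappa.$$

Call $y$ *admissible* if all $y_l>0$, $\theta\in\mathcal I$, $a\le\rho\le2$ and $\|\xi^\perp\|\le\epsilon$. We show that a step preserves admissibility unless $\theta$ leaves $\mathcal I$.

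Constants in $O(\cdot)$ may depend on $L$. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly over admissible points, by taking first $L$ and then $\sigma$ large.

*Step 1: the Newton direction.* At an admissible point all groups are active, $y=Y(\theta)+O(1/\sigma)$, and $\nabla\psi=O(1)$. Moreover,

$$V=B+\sigma\sum_l\nabla h_l\nabla h_l^T,\qquad B:=I+\sum_l\mu_l\nabla^2h_l.$$

Let $w:=(-\kappa_1\theta/y_1,\dots,-\kappa_g\theta/y_g,1)$, which is orthogonal to every $\nabla h_l$. Write $d=d_\theta w+d^\circ$, where the last coordinate of $d^\circ$ is zero. Then

$$\langle\nabla\psi,w\rangle=\langle y+b,w\rangle=f'(\theta)+O(1/\sigma),\qquad \sigma d_l^\circ=(1+o(1))(\hat\mu_l-\mu_l).$$

Since $|d_\theta|\le\nu$ and $\|d^\circ\|=O(\nu/\sqrt\sigma)$, the identity $\nu^2=-\langle\nabla\psi,d\rangle$ gives $\nu=O(\sigma^{-1/2})$. The $l$-th coordinate of the vector in (11) now shows that $\hat\mu_l$ is bounded independently of $L$. Hence so is $\sigma d^\circ/L$.

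As $\theta\le1/L$, we have $\langle w,\nabla^2h_lw\rangle=\kappa_l+o(1)$, and so $\langle w,Bw\rangle=L(\rho+o(1))$. The inner product of the Newton equation with $w$ gives

$$d_\theta=-(1+o(1))\,\frac{f'(\theta)}{L\rho}.$$

*Step 2: the line search.* For $s\in[0,1]$, put

$$\xi(s):=\frac\sigma Lh(y+sd),\qquad F(s):=\frac{\sigma}{L^2}\big(\psi(y+sd)-\psi(y)\big),\qquad P(s):=(1-s)\rho+\frac{s^2q}{2\rho^2}.$$

Taylor's formula and Step 1 give

$$\xi'(s)=-\xi+\frac{sq}{\rho^2}\kappa+o(1),\qquad\frac\sigma{L^2}\langle y+sd+b,d\rangle=-\frac q\rho+o(1).$$

Therefore $\rho(s)=P(s)+s\,o(1)$ and $\xi^\perp(s)=(1-s)\xi^\perp+s\,o(1)$. In particular, $\|\xi^\perp(s)\|\le\epsilon$.

We have $P(s)\ge\rho/2$ for $s\le1/2$, and $P(s)\ge1/128$ for $s\ge1/2$. Thus all groups are active on the whole segment, and

$$\big|F'(s)-P(s)P'(s)+q/\rho\big|\le\epsilon^2+o(1)\le\epsilon. \tag{27}$$

*Step 3: $\rho^+\le2$.* If $\rho\ge1$, then $\rho^+\le(1-\alpha)\rho+\alpha(1/4+o(1))\le\rho$.

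If $\rho<1$, use $F(\alpha)\le0$, (27) and $\alpha q/\rho\le\sqrt{P(\alpha)}$ to obtain

$$P(\alpha)^2\le1+2\sqrt{P(\alpha)}+2\epsilon.$$

This forces $P(\alpha)<1.98$, so again $\rho^+\le2$.

*Step 4: $\rho^+\ge a$.* If $\alpha\ge1/2$ or $\rho\ge3a$, this follows from the lower bounds on $P$. Suppose that $\alpha<1/2$ and $\rho<3a$.

For small $a$, we have $|P(s)P'(s)|\le1$ when $s\le16\rho^3/\beta$. If $\alpha<16\rho^3$, then (P) and (27) give

$$2-q/\rho\ge F'(\alpha')\ge c_2F'(0)\ge-2-c_2q/\rho.$$

This means $(1-c_2)q/\rho\le4$, which is false for $a<(1-c_2)/48$. Hence $\alpha\ge16\rho^3$. It follows that $P(\alpha)\ge\rho+\alpha\rho$, and so $\rho^+\ge\rho$.

Finally, start with $\xi=\kappa$ and with $\theta$ at the midpoint of $\mathcal I$. Each step has length $O(\sigma^{-1/2})$. So the coordinates $y_l$ stay positive, and $\theta$ remains in $\mathcal I$ for $c\sqrt\sigma|\mathcal I|$ steps. □

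**Theorem 5.2.** *Consider the designs (26) under either rule.*

(a) *Let $g=1$. For every large $\sigma$, there are $b$ and $y^0$ of norm at most $2$ such that $\Delta(y^j)>\Delta(y^0)/2\ge c$ for all $j\le c\sqrt\sigma$.*

(b) *Let $g\ge2$. There is a fixed $b$ such that, for every large $\sigma$, some $y^0$ with $\|y^0\|\le C$ satisfies $\Delta(y^j)>\Delta(y^0)/2\ge c$ for all $j\le c\,\sigma^{g/(2g+1)}$.*

*Proof.* (a) Take $L$ from Lemma 5.4 with $R=1$, and let $b=(0,\sqrt{L^3/(3\sigma)})$. Then $f$ is affine and $q=1/3$. The lemma applies with $\mathcal I=(0,1/L]$. Along the resulting iterates, $\psi(y^j)\to1/2$ uniformly as $\sigma\to\infty$, whereas $\min\psi=\psi(-b)=0$.

(b) Let the last coordinate of $b$ be zero. Up to an additive constant,

$$f(\theta)=\frac12\Big(1-\sum_l\kappa_l\Big)\theta^2+\sum_lb_l\sqrt{1-\kappa_l\theta^2}.$$

Determine $b_1,\dots,b_g$ from the nonsingular Vandermonde system

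$$\sum_lb_l\kappa_l=1-\sum_l\kappa_l,\qquad\sum_lb_l\kappa_l^k=0\quad(k=2,\dots,g).$$

Since $g\ge2$, we have $\sum_l\kappa_l>1$, so $b\ne0$. The Vandermonde matrix with exponents $2,\dots,g+1$ is also nonsingular, and hence $\sum_lb_l\kappa_l^{g+1}\ne0$. Expanding the square roots gives

$$f'(\theta)=c_0\theta^{2g+1}(1+O(\theta^2)),\qquad c_0\ne0.$$

Lemma 5.4 therefore applies on an interval whose length and distance from zero are both of order $\sigma^{-1/(4g+2)}$. As $\sigma\to\infty$, we obtain $\psi(y^j)\to f(0)$ uniformly for

$$j\le c\,\sigma^{1/2-1/(4g+2)}=c\,\sigma^{g/(2g+1)}.$$

On the other hand, $\sum_l\kappa_l(1+b_l)=1$, so $1+b_l>0$ for some $l$. Slightly decreasing the $l$-th coordinate of $Y(0)$ keeps every group inactive and strictly decreases $\frac12\|y+b\|^2$. Thus $\min\psi\le f(0)-c$ for all $\sigma$, and the assertion follows. □

By (a), the order $\sqrt\sigma$ in Theorem 5.1 is attained. By (b), no exponent below $1/2$ is valid for all problems, even if the constant is allowed to depend on $b$.

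## 6 Conclusion

For the sparse group Lasso, an arbitrarily fast outer rate has a polynomial price in Newton steps, caused by the curvature of the dual constraints. Near a regular solution, this price appears exactly when $r>r_2$ and is of order $(\sigma\Delta_0)^{1/3}$. The cost of halving the gap therefore stays bounded if $\sigma$ is kept of the order of $1/\Delta_0$, where $\Delta_0$ is the gap of an identified warm start. Globally, the sharp exponent for the Wolfe line search under Assumption 5.1 is $1/2$. This is the same exponent as in the bound for the accelerated gradient method [9] applied to (2).

The constants in our upper bounds depend on the design and the dimensions, and we have not estimated them. We also leave open whether Theorem 5.1 holds for pure backtracking or without Assumption 5.1.
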